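# Spectral Cascade: Deriving Heavy-Tailed Weights in Deep Linear Networks Trained with HTMuon

Claude

*Autonomous unpublished manuscript*

## Abstract

HTMuon raises the singular values of the momentum to a power $p$, in the expectation that the weights will become heavy-tailed and generalize better. We determine when this happens in depth-$L$ linear networks trained on a whitened square loss with full-batch gradients, small steps and no weight decay. The initialization is small and independent of the data. It is either Gaussian, with width large relative to the input dimension, or orthogonal with zero output.

The answer depends on $\gamma=(L-1)p$. If $\gamma\ge1$, training creates a power law from light-tailed data. While a continuous part of the target spectrum is being learned, every layer has eigenvalue density proportional to $\lambda^{-(1+\gamma)/2}$, over a range of scales that grows without bound as the initialization shrinks. The exponent does not depend on the data, and the prefactor is set by the slope of the loss curve. If $\gamma<1$, the weights can only inherit a tail from the target. This case includes Muon, which we treat without momentum and under the orthogonal initialization. The same threshold decides whether early stopping recovers a low-rank teacher from full-rank noise.

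For gradient flow we also prove the law, in time average and up to constants, for square networks with orthogonal initialization and well-conditioned targets, where the modes interact.

## 1 Introduction

The weight matrices of trained networks often have power-law spectra. Heavy-Tailed Self-Regularization (HT-SR) theory uses the fitted exponent $\alpha$ to assess a model without looking at data (Martin and Mahoney, 2021). Pang et al. (2026) turned this diagnostic into an optimizer. Muon (Jordan et al., 2024) replaces a momentum matrix $U\Sigma V^\top$ by $UV^\top$, and their HTMuon uses $U\Sigma^pV^\top$ instead. They report heavier weight tails and lower perplexity.

Their argument has three links:

1. A positive $p$ makes the update heavier-tailed.
2. A heavier-tailed update makes the weights heavier-tailed.
3. Heavier-tailed weights generalize better.

They prove the first link, assuming that the momentum already has a power-law spectrum. The other two rest on experiments. This leaves open where the power law comes from, what fixes its exponent, and why it should accompany good generalization.

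We answer these questions for deep linear networks. A singular value of size $w$ grows at speed about $w^\gamma$, where $\gamma=(L-1)p$. When $\gamma\ge1$, modes leave the initial bulk one after another and form a steady stream toward large values. The density of such a stream is its flux divided by its speed, and this gives

$$\alpha=\frac{1+(L-1)p}{2}.$$

Our contributions are as follows. The first four hold in the setting of Section 4.

- **Reduction.** From an unaligned initialization, and for any target, the singular values of all layers follow a single curve, up to an error of the order of the initialization scale (Theorem 5.1). For $p>0$, any fixed momentum is allowed.
- **A data-independent exponent.** For $\gamma\ge1$ we obtain the power law and its exact prefactor, provided the target spectrum has a positive continuous density where it is currently being learned (Theorem 5.2). A Gaussian target qualifies.
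- **A sharp threshold.** For $\gamma<1$, training cannot create a tail (Theorem 5.3). The heaviest tail occurs at $p=1/(L-1)$, and a larger $p$ makes the tail lighter.
- **Generalization.** Early stopping recovers a low-rank teacher from full-rank noise for $\gamma\ge1$. It fails to do so for $\gamma<1$ when the dimension is large relative to the rank (Corollary 5.4).
- **Interacting modes.** For gradient flow on square networks, we prove matching upper and lower bounds on the time-averaged spectrum. They hold for every well-conditioned target and every small orthogonal initialization that is not negatively aligned with it (Theorem 5.5).

## 2 Related Work

**Origins of heavy tails.** Multiplicative gradient noise can make the distribution of the iterates heavy-tailed (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). Heavy-tailed spectra have been studied through random matrix ensembles (Hodgkinson et al., 2025), large learning rates (Kothapalli et al., 2025), and power-law targets or inputs (Defilippis et al., 2025; Nakamuta and Teramae, 2026). Wilson et al. (2026) study why such spectra predict model quality. Our mechanism needs no gradient noise, large step or power law in the data.

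Power laws produced by passing steadily through an instability are familiar in physics (Sornette, 1994), as are constant-flux spectra (Zakharov et al., 1992). We borrow that picture. We know of no earlier proof that it governs weight spectra.

**Deep linear networks.** For gradient flow, the growth law $\dot w\propto w^{L-1}$ and the resulting incremental learning are classical (Saxe et al., 2014; Arora et al., 2019; Gissin et al., 2020). These are the closest antecedents of our work. Chizat et al. (2024) construct the infinite-width limit of gradient descent, and Lemma A.1 follows the same idea. Lauditi et al. (2026) track spectral outliers by mean-field theory. Lemma A.2 adapts the monotone normalized margin of Lyu and Li (2020), and its rank-one conclusion parallels Ji and Telgarsky (2019).

**Spectral optimizers.** Dragutinović et al. (2026), Rhee et al. (2026) and Sabanayagam and Lucey (2026) show that Muon learns the modes of factorized models at similar speeds. Dong and Sawin (2026) observe that fractional powers lower the effective rank. Paquette et al. (2026) derive loss curves for stochastic Muon on one linear layer.

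## 3 Motivation for the Cascade

### 3.1 Background on HT-SR Theory

The empirical spectral density (ESD) of a layer $W$ is the distribution of the eigenvalues of $W^\top W$. HT-SR fits a density proportional to $\lambda^{-\alpha}$ on a range $\lambda_{\min}<\lambda<\lambda_{\max}$. A smaller $\alpha$ means a heavier tail. Singular values decaying like $j^{-\zeta}$ correspond to $\alpha=1+1/(2\zeta)$ (Pang et al., 2026).

### 3.2 From Growth Rates to Power Laws

This subsection is a heuristic, and the proofs do not use it. Suppose all layers are aligned with a target mode of strength $s$ and have a common small size $w$. The gradient then has size $sw^{L-1}$, so HTMuon gives $\dot w=s^pw^\gamma$.

If $\gamma<1$, modes of comparable strength keep comparable sizes. If $\gamma>1$, each mode blows up at a time proportional to $s^{-p}$. A continuum of strengths therefore produces a continuous flux of escaping modes. Each spends time proportional to $w^{-\gamma}dw$ in $[w,w+dw]$. In the variable $\lambda=w^2$, this is the density $\lambda^{-(1+\gamma)/2}$.

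Three things stand between this picture and a theorem. A random initialization is not aligned. The map $U\Sigma V^\top\mapsto U\Sigma^pV^\top$ is nonlinear and, for $p<1$, not Lipschitz. Finally, the balancedness law used to analyze gradient flow is unavailable for $p<1$.

## 4 Methodology

Let $L\ge2$. The layers are $W_l\in\mathbb R^{d_l\times d_{l-1}}$, with $d_0=d_L=n$ and all hidden widths equal to $d$. The loss is

$$\mathcal L(W)=\tfrac12\|W_L\cdots W_1-A\|_F^2,\qquad A=U\operatorname{diag}(s_1,\dots,s_n)V^\top,\quad s_1\ge\dots\ge s_n\ge0 .$$

Up to a constant, this is least squares on whitened inputs. Let $\rho_p$ raise the nonzero singular values of a matrix to the power $p$.

**Algorithm 1 (HTMuon).** Set $M_l^{-1}=0$. For $k=0,1,\dots$ and every layer $l$,

$$M_l^k=\beta M_l^{k-1}+(1-\beta)\nabla_{W_l}\mathcal L(W^k),\qquad W_l^{k+1}=W_l^k-\eta\,\rho_p(M_l^k).$$

This is the update of Pang et al. (2026) without weight decay or the aspect-ratio multiplier.

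**Assumption 4.1 (Initialization).** We have $W_l^0=\varepsilon X_l$, where one of the following holds.

- **(G)** All entries of all $X_l$ are independent $\mathcal N(0,1/d)$.
- **(O)** The width satisfies $d\ge2n$, the matrices $X_1$ and $X_L^\top$ have orthonormal columns, the other $X_l$ are orthogonal, and $X_L\cdots X_1=0$.

**Assumption 4.2 (Optimizer).** Either $p\in(0,1]$ and $\beta\in[0,1)$, or else $p=\beta=0$ and (O) holds.

**Definition 4.3 (Small-step regime).** Fix $L,p,\beta,\varepsilon$, a tolerance $\delta>0$, and upper bounds on $t$ and $\|A\|$. A statement about the weights at time $t$ holds *in the small-step regime* if there is $\eta_0>0$ such that, for every $\eta\le\eta_0$, it holds at step $\lfloor t/\eta\rfloor$:

- always, under (O);
- with probability at least $1-\delta$ whenever $d\ge Dn$, under (G).

The ratio $D$ may depend on $\eta$ and on the fixed quantities. Neither $\eta_0$ nor $D$ depends on $n$.

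## 5 Theoretical Analysis

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_j$ for the $j$-th largest singular value. Throughout, $\gamma=(L-1)p$. Unless stated otherwise, the constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $L$ and $p$. Assumptions 4.1 and 4.2 are in force until Section 5.5.

### 5.1 One Curve Describes Every Mode

**Theorem 5.1.** There are $\tau_*\in(0,\infty]$ and increasing $C^1$ bijections $Y:[0,\tau_*)\to[2,\infty)$ and $f:[0,\tau_*)\to[0,\infty)$, depending only on $L$, $p$ and the choice of (G) or (O), with the following properties. First,

$$Y'=Y^\gamma(1+O(1/Y)),\quad f=Y^L(1+O(1/Y)),\quad Y'\asymp Y^\gamma,\quad f'\asymp Y^{L-1+\gamma}.\tag{1}$$

Second, let $\tau_s(t)$ solve

$$\dot\tau_s=\varepsilon^{\gamma-1}\big(s-\varepsilon^Lf(\tau_s)\big)^p,\qquad\tau_s(0)=0,\tag{2}$$

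stopped when the bracket reaches zero. Put $B_\varepsilon(t)=U\operatorname{diag}\big(\varepsilon^Lf(\tau_{s_j}(t))\big)V^\top$. Then, in the small-step regime, $\|W_L\cdots W_1-B_\varepsilon(t)\|\le\delta$, and every layer satisfies

$$|\sigma_j(W_l)-\varepsilon Y(\tau_{s_j}(t))|\le C_0\varepsilon\quad(j\le n),\qquad\sigma_j(W_l)\le C_0\varepsilon\quad(j>n),\tag{3}$$

where $C_0=C_0(L,p)$.

The proof is in Appendices A.1–A.3. The data enter only through the speed (2) at which each mode travels along the curve.

### 5.2 Heavy Tails for $\gamma\ge1$

Let $\Theta=Y^{-1}$. We parametrize training time by the *front* $s_c>0$, which turns out to be the strength of the modes currently being learned:

$$t=t_\varepsilon(s_c):=\varepsilon^{1-\gamma}\,\Theta(1/\varepsilon)\,s_c^{-p}.\tag{4}$$

By (1), $\Theta(1/\varepsilon)\to\tau_*<\infty$ if $\gamma>1$, and $\Theta(1/\varepsilon)=\log(1/\varepsilon)+O(1)$ if $\gamma=1$.

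**Theorem 5.2.** Let $\gamma\ge1$ and $\alpha=(1+\gamma)/2$. Let the targets $A=A_n$ have bounded norms and singular value distributions converging weakly to $\nu$. Suppose $\nu$ has a continuous density $\varphi$ near $s_c$, with $\varphi(s_c)>0$. Let $t=t_\varepsilon(s_c)$.

**(i) Power law.** For all $\Lambda>1$ and $\delta>0$ there is $K$ such that the following holds for all sufficiently small $\varepsilon$, and then all sufficiently large $n$, in the small-step regime. For every layer $l$ and every $\lambda\in[\lambda_-,1/K]$,

$$\frac1n\#\{j:\lambda<\sigma_j(W_l)^2\le\Lambda\lambda\}=(1\pm\delta)\,\frac{\varphi(s_c)\,s_c^{1-p}}{2pt}\int_\lambda^{\Lambda\lambda}u^{-\alpha}\,du.\tag{5}$$

Here $\lambda_-=K\varepsilon^2$ if $\gamma>1$, and $\lambda_-=\varepsilon^{1/K}$ if $\gamma=1$.

**(ii) Loss curve.** As $\varepsilon\to0$, the output $\varepsilon^Lf(\tau_s(t))$ tends to $s$ for $s>s_c$ and to $0$ for $s<s_c$. Hence, as $\varepsilon\to0$ and $n\to\infty$,

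$$\frac1{2n}\|B_\varepsilon(t)-A\|_F^2\to\ell:=\frac12\int_0^{s_c}s^2\,d\nu(s).$$

If $\ell$ is regarded as a function of $t$ through (4), the density in (5) equals

$$s_c^{-2-p}\,\Big|\frac{d\ell}{dt}\Big|\;\lambda^{-\alpha}.\tag{6}$$

The proof is in Appendix A.4. For a square target with independent $\mathcal N(0,1/n)$ entries, $\nu$ is the quarter-circle law on $[0,2]$, and the theorem applies to every $s_c\in(0,2)$.

The ESD thus has three parts: a bulk at scale $\varepsilon^2$, the power law, and a cluster of learned modes at $\lambda\approx s_j^{2/L}$. The lower edge of the cluster reveals $s_c$. By (6), a single weight matrix then determines the slope of the limiting loss curve, without access to data.

### 5.3 Inherited Tails for $\gamma<1$

**Theorem 5.3.** Let $\gamma<1$, and set

$$w_j=\min\{s_j^{1/L},\,(s_j^pt)^{1/(1-\gamma)}\},\qquad\chi=\max\{1/L,\ p/(1-\gamma)\}.$$

For every target, every $\varepsilon$ and every $t$, in the small-step regime,

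$$c\,w_j-C\varepsilon\le\sigma_j(W_l)\le C(w_j+\varepsilon)\qquad(j\le n).$$

Consequently, $\sigma_1(W_l)\le C(s_1/s_j)^\chi(\sigma_j(W_l)+\varepsilon)$ whenever $s_j>0$.

The proof is in Appendix A.5. Suppose the largest singular value of the target is comparable to its median. Then the same is true of the top $n$ singular values of each layer, up to $O(\varepsilon)$, at all times. No tail forms.

Suppose instead that $s_j=j^{-\zeta}$ and $p>0$. The modes that have left the bulk but are not yet learned satisfy $\sigma_j\asymp t^{1/(1-\gamma)}j^{-\zeta p/(1-\gamma)}$. This corresponds to

$$\alpha=1+\frac{1-\gamma}{2\zeta p}.$$

Formally setting $\gamma=0$ gives the exponent that Pang et al. (2026) computed for the update. The expression decreases to $1$ as $p\uparrow1/(L-1)$, after which the exponent of Theorem 5.2 increases from $1$. So raising $p$ makes the tail heavier only up to $p=1/(L-1)$. For their default $p=1/8$, the threshold is at depth $9$.

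### 5.4 The Same Threshold Governs Test Error

Let the target be a noisy teacher, $A=A_*+E$. For isotropic test inputs, the relative test error of the predictor in Theorem 5.1 is

$$\operatorname{err}(t)=\|B_\varepsilon(t)-A_*\|_F^2/\|A_*\|_F^2.$$

**Corollary 5.4.** Suppose $A_*$ has rank $r_*\ge1$ and nonzero singular values in $[1,K]$. Suppose also that $\|E\|\le\theta\le1/4$ and $\sigma_{m+r_*}(E)\ge\theta/K>0$ for some $m\ge1$.

1. If $\gamma\ge1$, then $\limsup_{\varepsilon\to0}\operatorname{err}(t_\varepsilon(1/2))\le8\theta^2$.
2. If $\gamma<1$, then for all $\varepsilon$ and $t$,
$$\operatorname{err}(t)\ge1-C(K^2/\theta)^{2L\chi}\,r_*/m.$$

The proof is in Appendix A.5. For Gaussian noise, $m$ can be taken proportional to $n$. When $n/r_*\to\infty$ with $K$ and $\theta$ fixed, no stopping time then beats the zero predictor asymptotically if $\gamma<1$.

In this model, heavy tails and generalization have a common cause: strong modes finish before weak ones start. Within the heavy-tailed phase, the limiting predictor does not depend on the value of $\alpha$.

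### 5.5 Square Networks with Interacting Modes

In the preceding results the modes decouple. For $p=1$ we can prove the law without decoupling. Let $N_x(t)$ be the number of singular values of a layer that lie in $[x,2x]$.

**Theorem 5.5.** Let $L\ge3$, $d=n$ and $a\le s_n\le s_1\le1$ with $a>0$. Run gradient flow from $W_l(0)=\varepsilon O_l$ with $O_l$ orthogonal. There are $c,C>0$, depending only on $L$ and $a$, with the following property. If $\varepsilon\le c$ and $\langle A,O_L\cdots O_1\rangle\ge-cn$, then for all $T\ge C\varepsilon^{2-L}$ and $x\in[\varepsilon,c]$,

$$c\,x^{2-L}\le\frac1n\int_0^TN_x(t)\,dt\le C\,x^{2-L}.$$

The proof is in Appendix A.6. The time-averaged ESD therefore has exponent $\alpha=L/2$, in agreement with Theorem 5.2. For Haar-distributed layers, $\langle A,O_L\cdots O_1\rangle$ has mean zero and variance at most one. The alignment condition then fails with probability $O(n^{-2})$.

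## 6 Conclusion

In deep linear networks, the HTMuon exponent and the depth act on the weight spectrum through their combination $(L-1)p$. Below one, training only reshapes the spectrum of the data. From one onward, it creates a power law whose exponent is independent of the data and whose amplitude records the rate of learning. The same threshold separates fitting the noise from recovering a low-rank signal.

## Limitations

The networks are linear, the inputs are whitened, the gradients are exact, and there is no weight decay. Under (G), the required width depends on the step size, and we give no rate. Muon is covered only without momentum and under (O). Theorem 5.5 is restricted to $p=1$ and to time averages.

The power law occupies the scales between the bulk and the learned modes, and it describes training in progress. At fixed $\varepsilon$ and $t\to\infty$, the singular values approach $s_j^{1/L}+O(\varepsilon)$. We report no experiments and make no claim about the exponents measured in transformers.

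## A Proofs

**Notation.** A *scalar network* is a tuple $Z$ of bounded operators $Z_l:H_{l-1}\to H_l$ between real Hilbert spaces, with $H_0=H_L=\mathbb R$. Its forward and backward vectors are

$$a_0=1,\quad a_l=Z_la_{l-1},\qquad b_L=1,\quad b_{l-1}=Z_l^*b_l.$$

Its output $F(Z)=\langle a_l,b_l\rangle$ does not depend on $l$. Put $g_l=|b_l||a_{l-1}|$.

Algorithm 1, applied to $\varepsilon Z$ with scalar target $s$, reads

$$Z_l^{k+1}=Z_l^k+\eta\varepsilon^{\gamma-1}\rho_p(P_l^k),\qquad P_l^k=\beta P_l^{k-1}+(1-\beta)\,r^k\,b_l^k(a_{l-1}^k)^*,\tag{7}$$

where $r^k=s-\varepsilon^LF(Z^k)$ and $P_l^{-1}=0$. We write $Z^k(s)$ for these iterates.

For $p>0$, the map $\rho_p$ is uniformly continuous on operator-norm balls, with a modulus that does not depend on the dimension. To see this, approximate $x^p$ uniformly on $[0,R]$ by an odd polynomial. The corresponding map $X\mapsto\sum_ic_iX(X^*X)^i$ is Lipschitz on the ball of radius $R$. For every $p\ge0$, the map $\rho_p$ commutes with isometries and direct sums.

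### A.1 Decoupling of the Modes

Replace $W_1$ by $W_1V$ and $W_L$ by $U^\top W_L$. This preserves the algorithm, (G) and (O), so we may assume that $A$ is diagonal.

In this subsection, $o(1)$ denotes an error in operator norm. Under (O) it is zero. Under (G) it tends to zero in probability as $d/n\to\infty$, uniformly over $\|A\|\le S$.

**Lemma A.1.** For each of (G) and (O) there is a scalar network $Z^0$ with $\|Z_l^0\|\le2$, $F(Z^0)=0$ and all $g_l=1$, such that the following holds. Fix $\varepsilon,\eta,\beta,S$ and $k_0$. There are finite-dimensional subspaces $H_l'\subset H_l$ and isometries $J_l:H_l'\otimes\mathbb R^n\to\mathbb R^{d_l}$ such that, for $k\le k_0$,

$$W_l^k-W_l^0=\varepsilon J_l\Big(\bigoplus_j\big(Z_l^k(s_j)-Z_l^0\big)\Big)J_{l-1}^\top+o(1),\tag{8}$$

and $W_L^k\cdots W_1^k=\operatorname{diag}\big(\varepsilon^LF(Z^k(s_j))\big)+o(1)$.

**Proof.** We first construct isometries with $J_0=J_L=I_n$ and

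$$X_lJ_{l-1}=J_l(Z_l^0\otimes I)+o(1),\qquad X_l^\top J_l=J_{l-1}\big((Z_l^0)^*\otimes I\big)+o(1)\tag{9}$$

on the subspaces visited during the first $k_0$ steps.

*Case (O).* For $0<l<L$, take $H_l=\mathbb R^2$ and

$$J_l=[\,X_l\cdots X_1,\ (X_L\cdots X_{l+1})^\top\,].$$

This is an isometry because $X_L\cdots X_1=0$. Take $Z_1^0=(1,0)^\top$, $Z_L^0=(0,1)$, and $Z_l^0=I_2$ otherwise. Then (9) holds exactly.

*Case (G).* A *path* is a nearest-neighbor walk on $\{0,\dots,L\}$ that starts at $0$ or $L$. For a path $\pi$, form $X_\pi$ from $I_n$ by multiplying on the left by $X_l$ at each step $l-1\to l$, and by $X_l^\top$ at each step $l\to l-1$. Extend this notation linearly to formal combinations of paths with a common endpoint.

We claim that for paths $\pi,\pi'$ with the same endpoint there is a constant $\omega(\pi,\pi')$ such that

$$X_\pi^\top X_{\pi'}=\omega(\pi,\pi')I_n+o(1).\tag{10}$$

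Cut the product at each visit to $0$ or $L$. Every piece has the form $Q^\top RQ'$, where $Q,Q'\in\{X_1,X_L^\top\}$ and $R$ is a word in the hidden matrices and their transposes. In particular, $R$ is independent of $Q$ and $Q'$. We use three standard facts (Vershynin, 2018; Mingo and Speicher, 2017):

- Each $\|X_l\|$ is at most $2+o(1)$.
- The normalized trace $\operatorname{tr}R/d$ converges in probability to a constant.
- With probability at least $1-2e^{-z}$, provided $n+z\le d$,
$$\big\|Q^\top RQ'-\mathbf 1_{Q=Q'}\tfrac{\operatorname{tr}R}{d}I_n\big\|\le C\|R\|\sqrt{(n+z)/d}.$$
This is the Hanson–Wright inequality combined with a net of the sphere.

Together they prove (10).

The kernel $\omega$ is positive semidefinite. Let $H_l$ be the Hilbert space that it defines on the span of paths ending at $l$. By (10), $H_0$ and $H_L$ are spanned by the trivial paths. Let $Z_l^0$ append the step $l-1\to l$. It is well defined with norm at most $2$, because $\|X_l\|\le2+o(1)$. Its adjoint appends the reverse step.

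We have $F(Z^0)=0$, since the corresponding piece has $Q\ne Q'$. All $g_l$ equal $1$, since each $X_l$ with $l<L$, and each $X_l^\top$ with $l>1$, asymptotically preserves the length of an independent vector.

Let $H_l^m$ be the span of the paths of length at most $m$. One step of (7) increases the lengths in use by at most $L$, because $\rho_p$ preserves row and column spaces. So with $m=(k_0+1)L$, all vectors and increments in the first $k_0$ steps are supported on the spaces $H_l^m$.

Put $H_l'=H_l^{m+1}$ and fix an orthonormal basis $(e_i)$ of it, made of combinations of paths. For $l\in\{0,L\}$ use the trivial path. By (10), the map $e_i\otimes v\mapsto X_{e_i}v$ is within $o(1)$ of an isometry, which we call $J_l$. A combination $\zeta$ with $\omega(\zeta,\zeta)=0$ has $X_\zeta=o(1)$. Hence (9) holds on the spaces $H_l^m\otimes\mathbb R^n$.

*Induction on $k$.* Assume (8) at step $k$, together with the analogous formula for the previous momentum. By (9),

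$$W_l^k\cdots W_1^k=\varepsilon^lJ_l\bigoplus_ja_l^k(s_j)+o(1),$$

and similarly for the backward products. Taking $l=L$ shows that the residual is $\operatorname{diag}(r^k(s_j))+o(1)$. The gradient, and hence the new momentum, therefore equals $J_l(\bigoplus_j\cdot)J_{l-1}^\top+o(1)$, with the scalar networks' gradients or momenta as blocks. All these operators are bounded uniformly in $s_j\le S$. Applying $\rho_p$ gives (8) at step $k+1$. Under (O) there is no error term, so continuity of $\rho_p$ is not needed and $p=0$ is allowed. ∎

### A.2 The Universal Trajectory

Let $Z(\tau)$, $\tau\in[0,\tau_*)$, be the maximal solution of

$$Z_l'=\mathcal V_l(Z):=g_l^{p-1}\,b_la_{l-1}^*,\qquad Z(0)=Z^0,$$

in the region where all $g_l>0$. The vector field is locally Lipschitz there. Define

$$f(\tau)=F(Z(\tau)),\qquad y_l(\tau)=2+\int_0^\tau g_l^p,\qquad Y=y_1,\qquad\Delta_l=Z_l(\tau)-Z_l^0.$$

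**Lemma A.2.** The functions $Y$ and $f$ are increasing, tend to infinity as $\tau\to\tau_*$, and satisfy (1). Moreover, $\sigma_1(\Delta_l)=Y+O(1)$ and $\sigma_2(\Delta_l)=O(1)$.

**Proof.** We have $f'=\sum_lg_l^{1+p}>0$, so $f>0$ for $\tau>0$. The operator $\mathcal V_l$ has rank one and norm $g_l^p$. Hence

$$\|Z_l\|\le y_l,\qquad\|\Delta_l\|_*\le y_l-2.$$

*Step 1: a monotone quantity.* For $\tau>0$, put

$$h=\log\Big(\prod_ly_l\Big/f\Big)\ge0,\qquad\theta_l=g_ly_l/f.$$

From $f\le g_l\|Z_l\|$ and $g_l\le\prod_{i\ne l}y_i$ we get $1\le\theta_l\le e^h$. By Cauchy–Schwarz,

$$\prod_{l=1}^Lg_l=\prod_{l=1}^{L-1}|a_l||b_l|\ge f^{L-1},$$

so $\prod_l\theta_l\ge e^h$. It follows that $\sum_l(\theta_l-1)\ge\sum_l\log\theta_l\ge h$. Since $f'=\sum_lg_ly_l'$,

$$h'=-\sum_l(\theta_l-1)\frac{y_l'}{y_l}\le-h\,\min_l\frac{y_l'}{y_l}.\tag{11}$$

We also have

$$(y_l^{1+p})'=(1+p)\,\theta_l^pf^p.\tag{12}$$

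*Step 2: bounds up to constants.* Fix $\tau_0\in(0,\tau_*)$. On $[0,\tau_0]$, all the estimates of the lemma hold by compactness. On $[\tau_0,\tau_*)$, $h$ is bounded by (11), so $\theta_l\asymp1$. Then (12) gives $y_l\asymp Y$, and hence

$$f\asymp Y^L,\qquad g_l\asymp Y^{L-1},\qquad y_l'\asymp Y^\gamma,\qquad f'\asymp Y^{L-1+\gamma}.$$

If $\tau_*<\infty$ and $Y$ were bounded, then $Z$ would converge to a point with all $g_l>0$, and the solution could be continued. If $\tau_*=\infty$, then $Y'\ge c$. In both cases $Y\to\infty$.

*Step 3: sharp bounds.* By Step 2 and (11), $h'\le-c\,hY'/Y$. So $h=O(Y^{-\kappa})$ for some $\kappa\in(0,1]$.

Any bound of this form gives $\theta_l=1+O(Y^{-\kappa})$. By (12),

$$(y_l^{1+p})'=(1+O(Y^{-\kappa}))\,(Y^{1+p})'.$$

For $p>0$, integration gives $y_l=Y(1+O(Y^{-\kappa}))$. For $p=0$, we have $y_l=Y$ exactly. Thus $y_l'/y_l=(1+O(Y^{-\kappa}))Y'/Y$, and (11) becomes

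$$h'\le-h\,(1-CY^{-\kappa})\,Y'/Y.$$

Gronwall's inequality gives $h=O(1/Y)$. Repeating the previous paragraph with $\kappa=1$ gives $y_l=Y+O(1)$. Therefore

$$f=e^{-h}\prod_ly_l=Y^L(1+O(1/Y)),\qquad Y'=(\theta_1f/Y)^p=Y^\gamma(1+O(1/Y)).$$

*Step 4: rank one.* Since $f\le\|Z_l\|\prod_{i\ne l}y_i$, we have $\|Z_l\|\ge e^{-h}y_l\ge Y-C$. Hence $\sigma_1(\Delta_l)\ge Y-C$, while $\|\Delta_l\|_*\le Y+C$. Both claims about $\Delta_l$ follow. ∎

### A.3 Small Steps and the Proof of Theorem 5.1

If $\varepsilon^Lf(\tau)<s$, the solution of (2) reaches $\tau$ at time

$$\varepsilon^{1-\gamma}\int_0^\tau\big(s-\varepsilon^Lf(u)\big)^{-p}\,du.\tag{13}$$

In particular, $\tau_s(t)$ is nondecreasing in $s$.

**Lemma A.3.** Fix $\varepsilon,\beta,S$ and $t_0$. As $\eta\to0$, we have $Z^{\lfloor t/\eta\rfloor}(s)-Z(\tau_s(t))\to0$ in operator norm, uniformly over $s\le S$ and $t\le t_0$.

**Proof.** Constants in this proof may depend on the fixed quantities. The trajectory extends to slightly negative times. Choose a compact interval $I$ whose interior contains $[0,f^{-1}(S/\varepsilon^L)]$ and on which all $g_l>0$. Then $f'\ge c$ on $I$. On a tube around $Z(I)$, the maps $\mathcal V$, $F$ and $b_la_{l-1}^*$ are bounded and Lipschitz.

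Let $\psi(r)=\operatorname{sgn}(r)|r|^p$, with $\psi(0)=0$. Define

$$\tau^0=0,\qquad\tau^{k+1}=\tau^k+\eta\varepsilon^{\gamma-1}\psi(r^k).$$

Consider the steps $k\le t_0/\eta$ before $Z^k$ leaves the tube or $\tau^k$ leaves $I$. Each step has size $O(\eta)$, so

$$\|P_l^k-r^kb_l^k(a_{l-1}^k)^*\|\le C(\eta+\beta^{k+1}).$$

Put $\xi^k=\max_l\|\rho_p(P_l^k)-\psi(r^k)\mathcal V_l(Z^k)\|$. Uniform continuity of $\rho_p$ gives $\eta\sum_k\xi^k\to0$. If $\beta=0$, then $\xi^k=0$, also when $p=0$.

The errors $e^k=\max_l\|Z_l^k-Z_l(\tau^k)\|$ satisfy

$$e^{k+1}\le(1+C\eta)e^k+C\eta^2+C\eta\xi^k.$$

Hence $e:=\max_ke^k\to0$, and $r^k=s-\varepsilon^Lf(\tau^k)+O(e)$.

Now let $D^k=\tau^k-\tau_s(k\eta)$, which changes by $O(\eta)$ per step. Suppose $D^k>C'(e+\eta)$ for a large constant $C'$. Since $f'\ge c$, we have $r^k\le s-\varepsilon^Lf(\tau_s(t))$ for all $t\in[k\eta,(k+1)\eta]$. As $\psi$ is nondecreasing, $D^{k+1}\le D^k$. The symmetric statement holds for negative $D^k$. Therefore $|D^k|=O(e+\eta)$.

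For small $\eta$, these bounds keep $Z^k$ and $\tau^k$ a fixed distance from the boundaries. So no exit occurs, and the lemma follows. ∎

**Proof of Theorem 5.1.** Lemma A.2 gives (1). Choose $\eta_0$ by Lemma A.3. Given $\eta\le\eta_0$, choose $D$ by Lemma A.1 with $k_0=\lfloor t_0/\eta\rfloor$. The bound on the product of the layers follows directly.

By Lemmas A.2 and A.3, the $j$-th block in (8) is within $O(1)$ of a rank-one operator of norm $Y(\tau_{s_j}(t))$. Also, $\|W_l^0\|\le3\varepsilon$, with high probability under (G). So $W_l$ is within $C_0\varepsilon$ of a rank-$n$ matrix with singular values $\varepsilon Y(\tau_{s_j}(t))$. These are nonincreasing in $j$, and Weyl's inequality gives (3). ∎

### A.4 Proof of Theorem 5.2

Constants in this proof may also depend on $s_c$, $\nu$ and $\Lambda$. By (1),

$$\Theta'(x)=x^{-\gamma}(1+O(1/x)),\qquad\int_0^{\Theta(x)}f\le Cx^{L+1-\gamma}.\tag{14}$$

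**Part (i).** Put $x=\sqrt\lambda/\varepsilon$ and $x'=\sqrt\Lambda\,x$. Let $o(1)$ denote a quantity that is arbitrarily small, uniformly over the stated range of $\lambda$, once $K$ is large and then $\varepsilon$ is small. For $z\in[x-C_0,\,x'+C_0]$ we have

$$1/z=o(1),\qquad\varepsilon z=o(1),\qquad\Theta(z)/\Theta(1/\varepsilon)=1+o(1).$$

The last relation uses $\Theta\uparrow\tau_*$ when $\gamma>1$. When $\gamma=1$, it uses $\Theta(z)=\log z+O(1)$ and $\lambda\ge\varepsilon^{1/K}$.

Let $s\in[s_c/2,2s_c]$. By (13) and (14), the mode of strength $s$ reaches $Y=z$ at time

$$\varepsilon^{1-\gamma}s^{-p}\Big(\Theta(z)+O\big((\varepsilon z)^Lz^{1-\gamma}\big)\Big).$$

This time is continuous and strictly decreasing in $s$. By (4), it equals $t$ at a unique point $s(z)$, which satisfies

$$\Big(\frac{s(z)}{s_c}\Big)^p=\frac{\Theta(z)+o(1)\,x^{1-\gamma}}{\Theta(1/\varepsilon)}=1+o(1).\tag{15}$$

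By monotonicity in $s$, for all $s\ge0$ we have $Y(\tau_s(t))>z$ if and only if $s>s(z)$.

By (3), the count in (5) therefore lies between the numbers of $s_j$ in the two intervals

$$\big(s(x+C_0),\,s(x'-C_0)\big]\qquad\text{and}\qquad\big(s(x-C_0),\,s(x'+C_0)\big].$$

Since $\int_x^{x'}u^{-\gamma}du\asymp x^{1-\gamma}$, equations (14) and (15) show that both intervals have length

$$(1+o(1))\,\frac{s_c}{p\,\Theta(1/\varepsilon)}\int_x^{x'}u^{-\gamma}\,du.$$

Both lie within $o(1)$ of $s_c$. So their $\nu$-measure is $(1+o(1))\varphi(s_c)$ times this length.

For fixed $\varepsilon$, this measure is bounded below over the range of $\lambda$. The empirical distribution of the $s_j$ converges to $\nu$ uniformly over intervals near $s_c$, because $\nu$ has no atoms there. Hence, for large $n$, the fraction of $s_j$ in each interval has the same asymptotics.

Finally, substitute $\Theta(1/\varepsilon)=t\,\varepsilon^{\gamma-1}s_c^p$ and

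$$\int_x^{x'}u^{-\gamma}du=\tfrac12\,\varepsilon^{\gamma-1}\int_\lambda^{\Lambda\lambda}u^{-\alpha}du.$$

This gives (5).

**Part (ii).** Let $s<s_c$. By (2) and (4), $\tau_s(t)\le\kappa\,\Theta(1/\varepsilon)$, where $\kappa=(s/s_c)^p<1$. So $Y(\tau_s(t))$ is bounded if $\gamma>1$, and is $O(\varepsilon^{-\kappa})$ if $\gamma=1$. In both cases the output tends to zero.

Let $s>s_c$ and $q<s$. Choose $\kappa\in(0,1)$ so small that $s-C\kappa^L>s_c$. By (13), the mode reaches $Y=\kappa/\varepsilon$ by time

$$t\,\big(s_c/(s-C\kappa^L)\big)^p,$$

which is a fixed fraction of $t$ smaller than one. The further time needed to reach output $q$ is at most

$$C\varepsilon^{1-\gamma}(s-q)^{-p}\int_{\kappa/\varepsilon}^{C'/\varepsilon}u^{-\gamma}du,$$

where $C'$ depends on $s$. This is bounded as $\varepsilon\to0$, whereas $t\to\infty$. So the output at time $t$ eventually lies in $[q,s]$, and it tends to $s$. Note that these two limits use no assumption on $\nu$.

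By monotonicity in $s$, the convergence is uniform on compact sets that avoid $s_c$. This gives the limit $\ell$. By (4), $ds_c/dt=-s_c/(pt)$. Hence $|d\ell/dt|=\varphi(s_c)s_c^3/(2pt)$, which gives (6). ∎

### A.5 Proofs of Theorem 5.3 and Corollary 5.4

For $\gamma<1$, (1) gives $\tau_*=\infty$ and

$$Y\asymp(1+\tau)^{1/(1-\gamma)},\qquad f\asymp\tau(1+\tau)^{L/(1-\gamma)-1}.\tag{16}$$

Write $\tau_j=\tau_{s_j}(t)$ and $q_j=\varepsilon^Lf(\tau_j)$. Equation (2) implies

$$q_j\le s_j\quad\text{and}\quad\tau_j\le\varepsilon^{\gamma-1}s_j^pt.\tag{17}$$

If $q_j<s_j/2$, the bracket in (2) has exceeded $s_j/2$ at all earlier times. Hence

$$q_j\ge s_j/2\quad\text{or}\quad\tau_j\ge\varepsilon^{\gamma-1}(s_j/2)^pt.\tag{18}$$

**Proof of Theorem 5.3.** By (1), (16) and (17), $\varepsilon Y(\tau_j)\le C(\varepsilon+w_j)$. By (1), (16) and (18), $\varepsilon Y(\tau_j)\ge c\,w_j$. Now apply (3). The last claim follows from $w_1\le(s_1/s_j)^\chi w_j$. ∎

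**Proof of Corollary 5.4.** Let $\gamma\ge1$. Weyl's inequality gives $s_{r_*}\ge3/4$ and $s_{r_*+1}\le\theta\le1/4$. By the two limits proved in part (ii) of Appendix A.4, $B_\varepsilon(t_\varepsilon(1/2))$ converges to the best rank-$r_*$ approximation $\bar A$ of $A$. The matrix $\bar A-A_*$ has rank at most $2r_*$ and norm at most $2\theta$. So

$$\|\bar A-A_*\|_F^2\le8r_*\theta^2\le8\theta^2\|A_*\|_F^2.$$

Let $\gamma<1$. Weyl's inequality gives $s_m\ge\theta/K$ and $s_1\le2K$. Apply (17) with $j=1$ and (18) with $j=m$. In the first case of (18), $q_1\le2(s_1/s_m)q_m$. In the second case, $\tau_1\le(2s_1/s_m)^p\tau_m$, and (16) gives $q_1\le C(s_1/s_m)^{Lp/(1-\gamma)}q_m$. In both cases,

$$q_1\le\Gamma q_m,\qquad\Gamma=C(K^2/\theta)^{L\chi}.$$

Since $\|A_*\|_*\le\sqrt{r_*}\,\|A_*\|_F$,

$$\|B_\varepsilon(t)-A_*\|_F^2\ge\|A_*\|_F^2-2q_1\sqrt{r_*}\,\|A_*\|_F+mq_1^2/\Gamma^2.$$

Minimizing the right side over $q_1$ gives $\|A_*\|_F^2(1-\Gamma^2r_*/m)$. ∎

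### A.6 Proof of Theorem 5.5

Constants in this proof depend on $L$ and $a$. Put $B=W_L\cdots W_1$ and $R=A-B$.

The initialization is balanced, so we may use the following results of Arora et al. (2018, Theorem 1; 2019, Theorem 3). All layers have the same singular values $w_i$, which can be labeled differentiably in time. We have $B=\sum_iq_iu_iv_i^\top$ with $q_i=w_i^L$, and

$$u_i^\top\dot Bv_j=\Gamma_{ij}R_{ij},\qquad\dot w_i=w_i^{L-1}R_{ii},$$

where

$$R_{ij}=u_i^\top Rv_j,\qquad\Gamma_{ij}=\sum_{l=1}^Lw_i^{2(L-l)}w_j^{2(l-1)}.$$

Since $-1-q_i\le R_{ii}\le1-q_i$, we have $0<w_i\le1$ and $-2\le R_{ii}\le1$ at all times.

*A Lyapunov function for each scale.* Fix $x>0$ and let $\phi(q)=q/(q+x^L)$. Define

$$\phi(B)=\sum_i\phi(q_i)u_iv_i^\top,\qquad\mathcal E_x=\langle A,\phi(B)\rangle-\sum_i\int_0^{q_i}z\,\phi'(z)\,dz.$$

Then $-2n\le\mathcal E_x\le\sum_i\phi(q_i)\le n$.

In the singular bases, the derivative $D\phi(B)$ acts entrywise (Noferini, 2017). It multiplies the symmetric and skew parts of its argument, respectively, by

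$$\Phi_{ij}=\frac{\phi(q_i)-\phi(q_j)}{q_i-q_j}=\frac{x^L}{(q_i+x^L)(q_j+x^L)}\qquad\text{and}\qquad\frac{\phi(q_i)+\phi(q_j)}{q_i+q_j}\ge\Phi_{ij}.$$

The time derivative of the sum in $\mathcal E_x$ is $\langle B,D\phi(B)[\dot B]\rangle$. The matrix $\Gamma$ and both multipliers are symmetric. Therefore

$$\dot{\mathcal E}_x=\langle R,D\phi(B)[\dot B]\rangle\ge\sum_{i,j}\Gamma_{ij}\Phi_{ij}R_{ij}^2.$$

*Upper bound.* Let $x_0=(a/2)^{1/L}$ and $x\le x_0/2$. Suppose $w_i\in[x,2x]$, and for any $j$ put $z=\max(w_i,w_j)$. Then

$$\Gamma_{ij}\ge z^{2L-2},\qquad q_j+x^L\le2z^L,\qquad\frac{x^L}{q_i+x^L}\ge\frac1{1+2^L}.$$

Hence $\Gamma_{ij}\Phi_{ij}\ge c\,z^{L-2}\ge c\,x^{L-2}$. Also,

$$\sum_jR_{ij}^2=|R^\top u_i|^2\ge(a-q_i)^2\ge a^2/4.$$

It follows that

$$\dot{\mathcal E}_x\ge c\,x^{L-2}N_x(t),\qquad\text{and so}\qquad\int_0^\infty N_x\,dt\le Cn\,x^{2-L}.\tag{19}$$

*Lower bound.* First take $x=2\varepsilon/3$. Since $|\dot w_i|\le2w_i^{L-1}$, all $w_i$ stay in $[x,2x]$ until a time $t_0=c\,\varepsilon^{2-L}$. By (19), $\mathcal E_x$ increases by at least $c_1n$ during this period.

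If the constant $c$ in the hypotheses is small enough, then $\mathcal E_x(0)\ge-c_1n/2$. Since $\mathcal E_x$ is nondecreasing, $\sum_i\phi(q_i)\ge c_1n/2$ for all $t\ge t_0$. At every such time, at least $c_1n/4$ indices have $\phi(q_i)\ge c_1/4$, and hence $w_i\ge c_2\varepsilon$.

Now sum (19) over dyadic windows covering $[c_2\varepsilon,x_0]$. Because $L\ge3$, the time integral of the number of singular values in this range is at most $C_1n\varepsilon^{2-L}$. So if $T\ge C\varepsilon^{2-L}$ with $C$ large, there is a time in $[t_0,T]$ at which the range contains at most $c_1n/8$ singular values. At that time, at least $c_1n/8$ singular values exceed $x_0$.

Each of them started at $\varepsilon$, so it crossed every window $[x,2x]$ with $\varepsilon\le x\le x_0/2$. Its upward speed is at most $w^{L-1}$. It therefore spent time at least

$$\int_x^{2x}w^{1-L}\,dw=c\,x^{2-L}$$

in that window. Summing over these singular values proves the lower bound. ∎
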